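# Resilience Without a Norm: Robust Estimation in All Symmetric Norms at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a resilient set can be recovered despite arbitrary outliers, provided that the estimator is told which norm will measure its error. We determine what is lost when the estimator knows only that the norm is symmetric. In dimension $d$, with a constant fraction of outliers, the optimal loss is a factor of $\Theta(\sqrt{\log d/\log\log d})$. We also find the optimal dependence on the fraction of outliers, and obtain the same answer for unitarily invariant matrix norms. By comparison, every estimator that is optimal in the Euclidean norm loses $d^{\Omega(1)}$. Under bounded variance, a polynomial-time algorithm attains the optimal loss for all symmetric norms with a quadratically convex dual. Our main tool is a Helly-type theorem for pairwise intersecting sets.

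## 1 Introduction

Does a robust estimator need to know how its error will be measured? The empirical mean is the same vector whether we care about total variation, Euclidean distance, or the ten worst coordinates. With outliers, however, the points that look suspicious in one norm may look harmless in another.

Steinhardt, Charikar and Valiant (2018) describe robust estimation as a game. Alice adds outliers to a set $S$, and Bob must estimate the mean of $S$. They show that in any given norm Bob can match the *resilience* of $S$, which measures how far the mean moves when a few points are deleted. We change the order of play: Bob announces his estimate, and only then does Alice reveal the norm.

Formally, Bob sees $x_1,\dots,x_n\in\mathbb R^d$ and a number $0<\epsilon\le 1/3$. A *candidate* is a set $S\subseteq[n]$ with $|S|\ge(1-\epsilon)n$. We write $\mu_S$ for its mean and $\Sigma_S$ for its covariance. Let $\delta=\epsilon/(1-\epsilon)$. A *shift* of $S$ is a vector $\mu_T-\mu_S$ with $T\subseteq S$ and $|T|\ge(1-\delta)|S|$. The resilience and variance of $S$ in a norm $N$, with dual $N^*$, are
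$$\sigma_N(S)=\max\{N(z): z\text{ a shift of }S\},\qquad \operatorname{Var}_N(S)=\max_{N^*(v)\le1}v^\top\Sigma_Sv .$$

**Definition 1 (Price).** An estimator $\hat\mu$ has *price* at most $\rho$ on a family of norms if, on every data set,
$$N(\hat\mu-\mu_S)\le\rho\,\sigma_N(S)\quad\text{for all candidates } S \text{ and all } N \text{ in the family}.$$
The price of the family is the least price of any estimator. The *variance price* is defined in the same way, with $\sqrt{\epsilon\operatorname{Var}_N(S)}$ in place of $\sigma_N(S)$.

A single norm has price at most $2$, by the argument of Steinhardt et al. For any candidates $S$ and $T$, the vector $\mu_{S\cap T}-\mu_S$ is a shift of $S$, so Bob can output the mean of the most resilient candidate.

The family of all norms has infinite price once $d\ge1/\epsilon$. Take the standard basis as data. The candidate that omits $e_j$ forces $\hat\mu_j=0$, while the full set forces $\sum_j\hat\mu_j=1$.

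Our main subject lies between these extremes. A norm is *unconditional* if it is invariant under sign changes of the coordinates, and *symmetric* if it is also invariant under permutations. Examples include the $\ell_p$ norms, the Orlicz norms, and the *top-$k$ norm* $\|x\|_{(k)}$, which sums the $k$ largest values of $|x_i|$.

### 1.1 The Information-Theoretic Price

Throughout, $d\ge16$ and all implied constants are absolute. Put
$$m_d=\frac{\ln d}{\ln\ln d},\qquad \psi_\epsilon(m)=\min\Big\{m,\ \frac1\epsilon+\sqrt{\frac{m}{\epsilon\ln(1/\epsilon)}}\Big\}.$$

**Theorem 2.** *The symmetric norms on $\mathbb R^d$ have price $\Theta(\psi_\epsilon(m_d))$ and variance price $\Theta(\sqrt{m_d})$. The same holds for the unitarily invariant norms on $d\times d$ matrices.*

For constant $\epsilon$ the price is therefore $\Theta(\sqrt{\log d/\log\log d})$. It rises to $\Theta(\log d/\log\log d)$ when $\epsilon\le1/m_d$. Simply running a Euclidean estimator would give $O(\sqrt d)$.

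Permutation invariance is what makes the price small:

**Proposition 3.** *The unconditional norms on $\mathbb R^d$ have price $\Theta(\psi_\epsilon(d))$.*

### 1.2 Euclidean Error versus Top-$k$ Error

The obstruction already appears among very familiar norms.

**Theorem 4.** *Let $256\le R\le d$. There are estimators with price at most $R$ on the top-$k$ norms, $1\le k\le d$. Among them, the least possible price in $\ell_2$ is $\Theta(\sqrt{\log d/\log R})$.*

Thus Bob can serve all top-$k$ norms at constant price, but not once $\ell_2$ is added. Any estimator with constant price in $\ell_2$ pays $d^{\Omega(1)}$ in some top-$k$ norm. Balancing $R$ against $\sqrt{\log d/\log R}$ explains the quantity $\sqrt{m_d}$, and Theorem 2 says that the remaining symmetric norms cost nothing more when $\epsilon$ is constant.

### 1.3 Efficient Algorithms

Let $\mathcal Q$ be the family of symmetric norms whose dual is *quadratically convex*, meaning that $\{(v_1^2,\dots,v_d^2):N^*(v)\le1\}$ is convex. It contains $\ell_p$ for $1\le p\le2$. Steinhardt et al. obtain error $O(\sqrt{\epsilon\operatorname{Var}_N(S)})$ efficiently for one such norm at a time.

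**Theorem 5.** *For $\epsilon\le1/20$, there is a polynomial-time estimator with variance price $O(\sqrt{m_d})$ on $\mathcal Q$. Every estimator, efficient or not, has variance price $\Omega(\sqrt{m_d})$ on $\mathcal Q$.*

As is customary, we treat convex programs as exactly solvable. We make no efficiency claim for Theorem 2.

**Applications.** Our guarantees are deterministic, so they transfer readily to samples.

**Corollary 6.** *Let $\epsilon\le1/60$. Draw $n\ge Cd\log(d)/\epsilon$ samples from a distribution with mean $\mu$ and unknown covariance $\Sigma$, and let an adversary replace $\epsilon n$ of them. There is an estimator such that, with probability at least $0.9$, every symmetric norm $N$ satisfies*
$$N(\hat\mu-\mu)=O\Big(\sqrt{m_d\,\epsilon\max_{N^*(v)\le1}v^\top\Sigma v}\Big).$$
*If we restrict to $N\in\mathcal Q$, there is such an estimator that runs in polynomial time.*

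### 1.4 Technical Highlights and Roadmap

A symmetric norm sees a vector at about $\log d$ scales, through its top-$k$ norms for dyadic $k$. Different scales can favor different candidates, and these candidates may have no point in common. We therefore choose a separate *pivot* at each scale and glue the pivots into one estimate.

The best pivot for each individual scale would give only $O(\psi_\epsilon(\log d))$. To gain the $\log\log d$, we confine the pivots to balls whose centers are shared by neighboring scales. We then use minimax duality, and let a few random samples from Alice's mixed strategy choose the pivots inside those balls.

**Roadmap.** Section 2 shows how resilience accumulates over a sum of norms. Section 3 proves all the lower bounds. Section 4 develops the gluing tools, and Section 5 proves the upper bounds, starting with Theorem 4 as a warm-up. Section 6 gives the efficient algorithm. Routine proofs are in the appendices.

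### 1.5 Related Work

Mean estimation in a general norm has been studied by Steinhardt et al. (2018), Lugosi and Mendelson (2019), Zhu et al. (2019), and Oliveira and Resende (2023). In these works the norm is an input to the estimator.

The closest work is that of Chen and Cherapanamjeri (2023). They use Helly's theorem to build an affine-equivariant estimator that is accurate in every direction when $\epsilon=O(1/d)$. They also show that no finite Mahalanobis guarantee is possible when $\epsilon\ge1/(d+1)$, and the standard-basis example above is essentially theirs. Jain et al. (2022) adapt to one unknown parameter in a fixed metric by intersecting balls, and show that this can fail for two parameters.

Guarantees for many norms at once are familiar in scheduling and clustering (Azar et al., 2004; Goel and Meyerson, 2006; Chakrabarty and Swamy, 2019). From that literature we borrow the reduction to sums of top-$k$ norms, and the rounding that leaves only polynomially many of them. There, majorization extends a top-$k$ guarantee to every symmetric norm. That step fails here, because different shifts attain the resilience for different $k$.

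Lemmas 10 and 11 are finite versions of the discretization behind the $K$-divisibility theorem (Brudnyi and Krugljak, 1991; see also Shvartsman, 1998). We include proofs but do not claim these lemmas as new.

## 2 Resilience in a Sum of Norms

Our upper bounds use only two properties of the candidates. The first is that they overlap.

An *overlapping family* is a finite collection of points $\mu_S$ and nonempty compact sets $Z_S$ such that any two of the sets $\mu_S+Z_S$ intersect. We fix vectors $z_{ST}\in Z_S$ with
$$\mu_S+z_{ST}=\mu_T+z_{TS},$$
and write $\sigma_N(S)=\max_{z\in Z_S}N(z)$ for any seminorm $N$. The candidates, with $Z_S$ the set of shifts, form an overlapping family.

Bounded variance fits the same pattern. Let $B_2$ be the Euclidean unit ball. If two distributions satisfy $P'\le P/(1-\eta)$, then $\chi^2(P'\|P)\le\eta/(1-\eta)$, and Cauchy–Schwarz gives
$$\mu_{P'}-\mu_P\in\sqrt{\eta/(1-\eta)}\;\Sigma_P^{1/2}B_2. \tag{1}$$
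So the ellipsoid $\sqrt{3\epsilon}\,\Sigma_S^{1/2}B_2$ contains every shift of $S$. These ellipsoids form a second overlapping family, and the largest value of $N$ on the ellipsoid of $S$ is $\sqrt{3\epsilon\operatorname{Var}_N(S)}$.

The second property is a growth bound. Let $\psi$ be concave and nondecreasing on $[0,\infty)$, with $\psi(0)=0$. A family has *growth* $\psi$ if
$$\sum_{j=1}^mN_j(z_j)\le\psi(m)\,\sigma_{N_1+\dots+N_m}(S)$$
for all $S$, all seminorms $N_1,\dots,N_m$, and all $z_1,\dots,z_m\in Z_S$.

**Lemma 7.** *Centered ellipsoids have growth $\sqrt m$. The sets of shifts have growth $O(\psi_\epsilon(m))$.*

**Proof.** Write $\sigma=\sigma_{N_1+\dots+N_m}(S)$. Choose $v_j$ with $|\langle v_j,\cdot\rangle|\le N_j$ and $\langle v_j,z_j\rangle=N_j(z_j)$. For any signs $\theta_j$, the functional $\sum_j\theta_jv_j$ is bounded by $\sum_jN_j$. If $Z_S=\Sigma^{1/2}B_2$, then taking random signs gives
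$$\sum_j N_j(z_j)\le\sum_j\|\Sigma^{1/2}v_j\|_2\le\sqrt m\,\Big(\mathbb E_\theta\Big\|\Sigma^{1/2}\sum_j\theta_jv_j\Big\|_2^2\Big)^{1/2}\le\sqrt m\,\sigma .$$

Now consider shifts. The bound $m\sigma$ is trivial, so we prove the other term in $\psi_\epsilon$. We may assume $\lfloor\delta|S|\rfloor\ge1$, since otherwise every shift is zero.

Let $z_j$ come from deleting the set $E_j$, and let $i$ be uniform in $S$. Put
$$f_j(i)=\langle v_j,x_i-\mu_S\rangle,\qquad a(i)=\sum_{j:\,i\in E_j}|f_j(i)|,\qquad m_i=|\{j:i\in E_j\}|.$$
Each $f_j$ has mean zero and $\delta\le1/2$, so $\sum_jN_j(z_j)\le2\,\mathbb E_i\,a(i)$. Also $\mathbb E_i\,m_i\le2\epsilon m$.

Fix signs and let $Y=\sum_j\theta_jf_j$. Resilience gives $|\mathbb E_i\,Y1_E|\le\sigma$ whenever $|E|\le\delta|S|$. Splitting $E$ by the sign of $Y$ gives $\mathbb E_i|Y|1_E\le2\sigma$. Apply this to the $\lfloor\delta|S|\rfloor\ge\epsilon|S|/2$ largest values of $|Y|$. All other values are then at most $\lambda=4\sigma/\epsilon$. Hence
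$$h(i)=\mathbb E_\theta\,(|Y(i)|-\lambda)_+\qquad\text{satisfies}\qquad\mathbb E_i\,h(i)\le2\sigma .$$

We bound $h(i)$ from below by a blocking argument, as in Montgomery-Smith (1990). By Jensen's inequality, dropping the terms with $i\notin E_j$ can only decrease $h(i)$. Split the remaining terms into $t$ groups of size at most $\lceil m_i/t\rceil$.

The group sums $Y_1,\dots,Y_t$ are independent and symmetric. Given their magnitudes, they are all nonnegative with probability at least $2^{-t}$. Therefore $h(i)\ge2^{-t}(\sum_g\mathbb E_\theta|Y_g|-\lambda)$. Khintchine's inequality $\mathbb E|\sum_j\theta_jb_j|\ge\|b\|_2/\sqrt2$ and Cauchy–Schwarz now give
$$a(i)\le\sqrt{2\lceil m_i/t\rceil}\;\big(\lambda+2^th(i)\big).$$
Averaging over $i$, we obtain
$$\mathbb E_i\,a(i)\le\lambda\sqrt{2+4\epsilon m/t}+2^{t+1}\sqrt{2m}\,\sigma .$$
Take $t=\lceil\frac14\log_2(1/\epsilon)\rceil$. Then $2^t=O(1/\sqrt{\epsilon\ln(1/\epsilon)})$, which proves the lemma. ∎

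**Proof of the upper bound in Proposition 3.** For each coordinate $j$, take the candidate with the least resilience in the seminorm $|x_j|$, and let $\hat\mu_j$ be the $j$th coordinate of its mean. For any candidate $S$, the error $e=\hat\mu-\mu_S$ has $|e_j|\le2\sigma_{|x_j|}(S)$.

If $N$ is unconditional, there are weights $c_j\ge0$ with $\sum_jc_j|x_j|\le N(x)$ for all $x$, and equality at $x=e$. Apply Lemma 7 to the seminorms $c_j|x_j|$. ∎

## 3 Lower Bounds: Hiding Outliers at Many Scales

All the lower bounds use one data set. Let $q=\lceil1/\epsilon\rceil$, so that $q\epsilon\le4/3$ and $q\delta\le2$. Take $r=\lceil m/q\rceil$ independent fair dice with $q$ faces each. Assign to each $j\in[m]$ a different (die, face) pair, and let $\xi_j$ indicate that this face comes up.

Let $u_1,\dots,u_m$ be positive multiples of the indicator vectors of disjoint blocks of coordinates. The data are the values of
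$$x=q\sum_j\xi_ju_j$$
over all $n=q^r$ outcomes. The mean is $\mu=\sum_ju_j$, and the covariance of $(q\xi_j)_j$ is at most $qI$. The sets $S_j=\{\xi_j=0\}$ are candidates, and so is $[n]$.

Let $\beta_j(y)=\langle y,u_j\rangle/\|u_j\|_2^2$. We say that norms $N_1,\dots,N_m$ *isolate* the blocks with ratio $b\ge4$ if
$$|\beta_j|\le N_j\qquad\text{and}\qquad N_j(u_i)\le b^{-|i-j|}\quad\text{for all }i,j.$$
For an integer $b$, there are three instances:

* **(a)** Block $j$ has size $k_j=b^{2(j-1)}$, $\|u_j\|_2=1$, and $N_j=k_j^{-1/2}\|\cdot\|_{(k_j)}$.
* **(b)** Block $j$ has size $k_j=b^{4(j-1)}$, $\|u_j\|_{4/3}=1$, and $N_j(x)=k_j^{-1/4}\min_{x=x'+x''}(\|x'\|_1+\sqrt{k_j}\,\|x''\|_2)$. The dual of $N_j$ is a maximum of multiples of $\ell_\infty$ and $\ell_2$, so $N_j\in\mathcal Q$.
* **(c)** $m=d$, $u_j=e_j$, and $N_j(x)=\sum_ib^{-|i-j|}|x_i|$.

In (a) and (b), $\mathbb R^d$ has room for $m=\Omega(\log d/\log b)$ blocks.

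**Lemma 8.** *Suppose an estimator has price or variance price at most $b/24$ on $N_1,\dots,N_m$. Then its output $y$ satisfies $|\beta_j(y-\mu)|\ge1/2$ for every $j$.*

**Proof.** A subset that defines a shift of $S_j$ has size at least $(1-2\epsilon)n\ge n/3$. Its mean therefore has coefficients in $[0,3]$ on the $u_i$, and coefficient zero on $u_j$. Thus
$$\sigma_{N_j}(S_j)\le3\sum_{i\ne j}b^{-|i-j|}\le12/b .$$
On $S_j$ each $q\xi_i$ has variance at most $3q/2$, so the triangle inequality also gives $\sqrt{\epsilon\operatorname{Var}_{N_j}(S_j)}\le12/b$. In either case $|\beta_j(y)|\le N_j(y-\mu_{S_j})\le1/2$, whereas $\beta_j(\mu)=1$. ∎

Alice now declares that the good set was $[n]$. Whenever Lemma 8 applies, she has three norms with which to exploit it.

**The $\ell_2$ norm.** In (a), $\|y-\mu\|_2\ge\sqrt m/2$. On the other hand $\epsilon\operatorname{Var}_{\ell_2}([n])\le4/3$, and $\sigma_{\ell_2}([n])\le2$ by (1). The price and the variance price in $\ell_2$ are both $\Omega(\sqrt m)$.

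**The $\ell_{4/3}$ norm.** In (b), $\|y-\mu\|_{4/3}\ge m^{3/4}/2$. If $\|v\|_4\le1$ then $\sum_j\langle v,u_j\rangle^4\le1$, so $\operatorname{Var}_{\ell_{4/3}}([n])\le q\sqrt m$. The variance price in $\ell_{4/3}$ is $\Omega(\sqrt m)$.

**The sum $N=\sum_jN_j$.** Here $N(y-\mu)\ge m/2$ and $N(u_j)\le2$. Let $z$ be the shift obtained by deleting an event $E$ of probability $0<\eta\le\delta$. For suitable signs $\theta_j$,
$$N(z)\le2\sum_j|\beta_j(z)|\le4q\eta\,\mathbb E[Y\mid E],\qquad\text{where } Y=\sum_j\theta_j(\xi_j-1/q).$$
The variable $Y$ is a sum of $r$ independent centered terms, each with range at most $2$. So $|Y|\le2r$, and $\mathbb Ee^{\lambda Y}\le e^{r\lambda^2/2}$ by Hoeffding's lemma. Jensen's inequality then gives $\mathbb E[Y\mid E]\le\sqrt{2r\ln(1/\eta)}$. Since $\eta\sqrt{\ln(1/\eta)}$ increases on $(0,1/2]$,
$$\sigma_N([n])\le8\min\big\{2r,\sqrt{2r\ln(1/\epsilon)}\big\}.$$
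Either $r=1$ or $r\le2\epsilon m$. In both cases the price in $N$ is $\Omega(\psi_\epsilon(m))$.

**Proof of the lower bounds.** For Theorem 4, use (a) with $b=\lceil24R\rceil$ and the $\ell_2$ norm. For Proposition 3, use (c) with $b=24d$ and the sum norm. An estimator to which Lemma 8 does not apply already has price above $d\ge\psi_\epsilon(d)$.

For Theorems 2 and 5, take $b=\lceil24\ln d\rceil$, so that $m=\Omega(m_d)$. If Lemma 8 does not apply, the price in question exceeds $\ln d\ge m_d$. Otherwise use (a) for Theorem 2 and (b) for Theorem 5.

For matrices, place the data on the diagonal. Replacing an estimate by its diagonal part does not increase its error in any unitarily invariant norm. ∎

These examples also rule out the usual estimators. In (a) with $m=q$, every weighted average $y$ of the data has some $\beta_j(y)\ge1$. So for fixed $\epsilon$ and large $d$, every estimator that deletes or reweights points and then averages has price $\Omega(d^{\epsilon/2})$. In (c) the coordinatewise median is $0$, so it has price $\Omega(\sqrt d)$ in $\ell_2$.

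## 4 Gluing Estimates Across Scales

It is convenient to work with an arbitrary pair of norms $\|\cdot\|_{\rm I}$ and $\|\cdot\|_{\rm II}$ on a finite-dimensional space. For a *scale* $k\in\mathcal K=\{1,2,4,\dots,2^{L-1}\}$, put
$$\|x\|_{(k)}=\min_{x=a+b}\big(\|a\|_{\rm I}+k\|b\|_{\rm II}\big).$$
For $(\ell_1,\ell_\infty)$ this is the top-$k$ norm. For the trace and operator norms it is the top-$k$ norm of the singular values (Bhatia, 1997, §IV.2). In these two cases we take $L=1+\lceil\log_2d\rceil$.

A *test norm* is a norm $N_c=\sum_{k\in\mathcal K}c_k\|\cdot\|_{(k)}$ with $c\ge0$ and $c\ne0$. The next lemma shows that it suffices to handle test norms, at the cost of a factor $2$ in the price.

**Lemma 9.** *For every symmetric or unitarily invariant norm $N$ and every $e\ne0$, there is a test norm $N_c\le N$ with $N_c(e)\ge N(e)/2$.*

**Proof.** Let $x^*$ list the absolute entries of $x$, or its singular values, in decreasing order. A unitarily invariant norm is a symmetric norm of the singular values. So in both cases there is a nonincreasing $v\ge0$ with $\langle v,x^*\rangle\le N(x)$ for all $x$, and equality at $e$. With $v_{d+1}=0$, we have $\langle v,x^*\rangle=\sum_{j=1}^d(v_j-v_{j+1})\|x\|_{(j)}$. Round each $j$ down to a power of two. ∎

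A *profile* is a function $f:\mathcal K\to[0,\infty)$ such that $f(k)$ is nondecreasing and $f(k)/k$ is nonincreasing. Each function $k\mapsto\|x\|_{(k)}$ is a profile, and so are sums and maxima of profiles. The least profile above a function $g\ge0$ is
$$\hat g(k)=\max_{u\in\mathcal K}g(u)\min(1,k/u).$$

**Lemma 10 (Gluing).** *Given pivots $p_k$ for $k\in\mathcal K$ and a finite set $W$ of points, there is a point $y$ with the following property. If $w\in W$ and a profile $f$ satisfy $\|p_k-w\|_{(k)}\le f(k)$ for all $k$, then $\|y-w\|_{(k)}\le20f(k)$ for all $k$.*

**Proof.** Let $f_w$ be the least profile above $k\mapsto\|p_k-w\|_{(k)}$. If some $f_w$ vanishes, all the pivots equal $w$, and we take $y=w$. Otherwise give each pair $(w,k)$ a label $(A,B)$, where $A$ is $f_w(k)$ rounded up to a power of two and $B=A/k$. Then $f_w(u)\le\max(A,Bu)$ for every scale $u$.

Suppose $w$ and $w'$ carry labels $(A,B)$ and $(A',B')$, with coordinatewise maximum $(\bar A,\bar B)$. The power of two $u=\bar A/\bar B$ lies between $A/B$ and $A'/B'$, so it is a scale. Passing through $p_u$ gives
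$$\|w-w'\|_{(u)}\le f_w(u)+f_{w'}(u)\le2\bar A. \tag{2}$$

List the coordinatewise minimal labels as $(A_i,B_i)$, with $A_i$ strictly increasing and $B_i$ strictly decreasing. Let $w_i$ be a point carrying the $i$th label. By (2), we can write
$$w_{i+1}-w_i=a_i+b_i,\qquad\|a_i\|_{\rm I}\le2A_{i+1},\qquad\|b_i\|_{\rm II}\le2B_i .$$
Set $y=w_1+\sum_jb_j$, so that $y-w_i=\sum_{j\ge i}b_j-\sum_{j<i}a_j$. Summing two geometric series gives $\|y-w_i\|_{(k)}\le4A_i+4kB_i$.

The label $(A,B)$ of any pair $(w,k)$ dominates some $(A_i,B_i)$. Then $\|y-w_i\|_{(k)}\le8A$, and (2) gives $\|w_i-w\|_{(k)}\le2A$. The total is $10A\le20f_w(k)$. ∎

**Lemma 11.** *For every nonzero $g:\mathcal K\to[0,\infty)$, there are a set $J\subseteq\operatorname{supp}g$ and numbers $A_u>0$ such that, for all $k$,*
$$\tfrac12\hat g(k)\le\max_{u\in J}A_u\min(1,k/u)\le\sum_{u\in J}A_u\min(1,k/u)\le4\hat g(k).$$

**Proof.** For $u\in\operatorname{supp}g$, round $g(u)$ down to a power of two $A_u$. Let $J$ consist of those $u$ for which $(A_u,A_u/u)$ is coordinatewise maximal. This gives the first inequality. On $J$, the $A_u$ are distinct powers of two, and so are the $A_u/u$. The terms with $u\le k$ therefore sum to at most twice their maximum, and likewise the terms with $u>k$. Each term is at most $\hat g(k)$. ∎

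We use Lemma 11 to compare two test norms on part of the scales. Write $\langle c,f\rangle=\sum_kc_kf(k)$, and let $\phi_c(u)=\sum_kc_k\min(1,k/u)$. This measures how much $N_c$ cares about scale $u$. If $\phi_c\le\phi_{c'}$ on the support of $g$, then
$$\langle c,\hat g\rangle\le2\sum_{u\in J}A_u\phi_c(u)\le2\sum_{u\in J}A_u\phi_{c'}(u)\le8\langle c',\hat g\rangle. \tag{3}$$

## 5 Optimal Estimators: Choosing the Pivots

Fix an overlapping family, and write $\sigma_{(k)}$ for $\sigma_{\|\cdot\|_{(k)}}$. Divide $\mathcal K$ into $m=\lceil L/s\rceil$ *windows* of at most $s$ consecutive scales. Let $k_j$ be the first scale of window $j$, and let $T_j$ minimize $\sigma_{(k_j)}$. For $k$ in window $j$, define the ball
$$\mathcal B_k=\{y:\|y-\mu_{T_j}\|_{(k)}\le\sigma_{(k)}(T_j)\}.$$
For every $S$, this ball contains $\mu_S+z_{ST_j}$, and its radius is at most $2^s\sigma_{(k_j)}(T_j)\le2^s\sigma_{(k)}(S)$. Measuring in $\|\cdot\|_{(k)}$, we conclude that
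$$\operatorname{dist}(\mu_S,\mathcal B_k)\le F_S(k):=\max_{j\le m}\|z_{ST_j}\|_{(k)},\qquad\operatorname{diam}\mathcal B_k\le2^{s+1}\sigma_{(k)}(S). \tag{4}$$
The profile $F_S$ involves only $m$ vectors of $Z_S$ rather than $L$, and this is the source of our savings. We will always choose $p_k\in\mathcal B_k$, and apply Lemma 10 with $W$ the set of all $\mu_S$.

### 5.1 Warm-Up: The Euclidean and Top-$k$ Norms

**Proof of the upper bound in Theorem 4.** Take $s=\lfloor\log_2R\rfloor-7\ge1$, so that $m=O(\log d/\log R)$. Let $S_0$ be the candidate with the least resilience in $\ell_2$. Let $p_k$ be a point of $\mathcal B_k$ nearest to $\mu_{S_0}$ in $\|\cdot\|_{(k)}$, and glue the pivots into $y$.

By (4) and Lemma 10, every candidate $S$ has $\|y-\mu_S\|_{(k)}\le20(1+2^{s+1})\sigma_{(k)}(S)$ for $k\in\mathcal K$. Passing to all $k$ costs a factor $2$, so the price on the top-$k$ norms is at most $100\cdot2^s\le R$.

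For $S_0$ we have the stronger bound $\|y-\mu_{S_0}\|_{(k)}\le20F_{S_0}(k)\le20\|\zeta\|_{(k)}$, where $\zeta$ is the coordinatewise maximum of the $m$ vectors $|z_{S_0T_j}|$. Lemma 9 gives
$$\|y-\mu_{S_0}\|_2\le40\|\zeta\|_2\le40\sqrt m\,\sigma_{\ell_2}(S_0).$$
Finally, every candidate $S$ has $\sigma_{\ell_2}(S_0)\le\sigma_{\ell_2}(S)$ and $\|\mu_{S_0}-\mu_S\|_2\le2\sigma_{\ell_2}(S)$. ∎

### 5.2 General Case

With many norms there is no single $S_0$ to aim for. The following Helly-type theorem overcomes this.

**Theorem 12.** *For every overlapping family with growth $\psi$ and all integers $s,t\ge1$, there is a point $y$ such that $N_c(y-\mu_S)\le\rho\,\sigma_{N_c}(S)$ for all $S$ and all test norms $N_c$, where*
$$\rho=20\Big(\psi(\lceil L/s\rceil)+18t+2^{s+1}\psi(L/t)\Big).$$

**Proof.** If some $Z_S$ is $\{0\}$, take $y=\mu_S$. Otherwise it suffices, by scaling, to consider pairs $(S,c)$ with $\sigma_{N_c}(S)=1$. For such a pair and any $z_1,\dots,z_l\in Z_S$,
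$$\sum_kc_k\max_{j\le l}\|z_j\|_{(k)}\le\psi(l). \tag{5}$$
To see this, group the scales according to the maximizing $j$ and apply the growth bound.

**Duality.** The sets $\{y:N_c(y-\mu_S)\le\rho\}$ are compact, so it is enough to show that any finitely many of them intersect. Each function $y\mapsto N_c(y-\mu_S)$ is convex and coercive. By the minimax theorem, it is enough to find, for each finitely supported distribution $\Lambda$ on pairs, a point $y$ with
$$\mathbb E_{(S,c)\sim\Lambda}\,N_c(y-\mu_S)\le\rho .$$

**Choosing the pivots.** Draw $(S_1,c^1),\dots,(S_t,c^t)$ independently from $\Lambda$. For each scale $k$, let $a(k)$ be an index maximizing $\phi_{c^a}(k)$. Let $p_k$ be a point of $\mathcal B_k$ nearest to $\mu_{S_{a(k)}}$ in $\|\cdot\|_{(k)}$. Glue these pivots into $y$.

Now draw a fresh pair $(S,c)$ from $\Lambda$. Call $k$ *bad* if $\phi_c(k)>\phi_{c^{a(k)}}(k)$, and *good* otherwise. By exchangeability, each scale is bad with probability at most $1/(t+1)$. So the number $l$ of bad scales has $\mathbb E\,l\le L/t$.

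**Good scales.** Let $k$ be good and let $a=a(k)$. Since $p_k$ is a nearest point, (4) gives
$$\|p_k-\mu_S\|_{(k)}\le F_S(k)+2\|\mu_{S_a}-\mu_S\|_{(k)}\le F_S(k)+2\|z_{SS_a}\|_{(k)}+2\|z_{S_aS}\|_{(k)} .$$
We have $N_c(z_{SS_a})\le1$. The vector $z_{S_aS}$, however, is controlled only in the norm $N_{c^a}$.

For each $a\le t$, let $g_a(k)=\|z_{S_aS}\|_{(k)}$ on the good scales with $a(k)=a$, and let $g_a(k)=0$ elsewhere. On the support of $g_a$ we have $\phi_c\le\phi_{c^a}$. So (3) gives
$$\langle c,\hat g_a\rangle\le8\langle c^a,\hat g_a\rangle\le8N_{c^a}(z_{S_aS})\le8 .$$

**Bad scales.** For each bad $u$, choose $z_u\in Z_S$ with $\|z_u\|_{(u)}=\sigma_{(u)}(S)$. Let $G(k)=\max_{u\text{ bad}}\|z_u\|_{(k)}$, with $G=0$ if no scale is bad. By (4), every bad $k$ satisfies
$$\|p_k-\mu_S\|_{(k)}\le F_S(k)+2^{s+1}G(k).$$

**Combining the bounds.** At every scale, $\|p_k-\mu_S\|_{(k)}$ is at most the profile
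$$f(k)=F_S(k)+2\sum_{a=1}^t\big(\|z_{SS_a}\|_{(k)}+\hat g_a(k)\big)+2^{s+1}G(k).$$
Lemma 10 and (5) give
$$N_c(y-\mu_S)\le20\langle c,f\rangle\le20\big(\psi(m)+18t+2^{s+1}\psi(l)\big).$$
Since $\psi$ is concave and nondecreasing, the expectation of the right side is at most $\rho$. The point $y$ depends only on the first $t$ samples, so some outcome of those samples gives the required point. ∎

**Proof of the upper bounds in Theorem 2.** Apply Theorem 12 together with Lemmas 7 and 9, taking
$$s=\lceil\tfrac18\log_2L\rceil,\qquad t=\lceil L^{3/8}\rceil .$$
Then $m=\lceil L/s\rceil=\Theta(m_d)$. For the ellipsoids, the last two terms in $\rho$ are $O(L^{7/16})$, so $\rho=O(\sqrt{m_d})$.

For the shifts, let $\chi(u)=\min(u,\sqrt{u/\epsilon})$. On $[0,L]$ we have
$$\chi/\sqrt{\ln(3L)}\le\psi_\epsilon\le2\chi .$$
For the left inequality, note that $\chi=\psi_\epsilon$ on this interval if $\epsilon\le1/L$, and that $\ln(1/\epsilon)\le\ln L$ otherwise.

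The ratio $\chi(u)/\sqrt u$ is nondecreasing and equals $1$ at $u=1$. So the last two terms in $\rho$ are $O(\chi(L^{7/8}))$, and
$$\chi(L^{7/8})\le L^{-1/16}\chi(L)\le L^{-1/16}\sqrt{\ln(3L)}\;s\,\psi_\epsilon(m)=O(\psi_\epsilon(m)).$$
The second inequality uses the concavity of $\psi_\epsilon$. Hence $\rho=O(\psi_\epsilon(m_d))$. ∎

## 6 Efficient Recovery

Theorem 12 is an existence statement. We make it algorithmic by reducing $\mathcal Q$ to a short list of norms, estimating the mean in each, and reconciling the answers with a convex program.

In this section we use the pair $(\ell_1,\ell_2)$, with $L=1+\lceil\frac12\log_2d\rceil$. For $v\in\mathbb R^d$, let $g_v(k)$ be the $\ell_2$ norm of its $\min(k^2,d)$ largest entries in absolute value. This is a profile. For a positive profile $g$, let $M_g$ be the norm whose dual unit ball is
$$D_g=\{v:g_v\le g\}.$$
Let $\mathcal G$ be the set of profiles with $g(1)=1$ and $g(2k)/g(k)\in\{1,2\}$. Then $|\mathcal G|=2^{L-1}\le2\sqrt d$.

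**Lemma 13.** *Each $M_g$ lies between $\frac14N_c$ and $4N_c$ for some test norm $N_c$. For every $N\in\mathcal Q$ and $e\neq0$, there are $g\in\mathcal G$ and $\lambda>0$ with $\lambda M_g\le4N$ and $\lambda M_g(e)\ge N(e)$.*

Call a weight vector $w\in[0,1]^n$ *large* if $\sum_iw_i\ge(1-2\epsilon)n$. Let $\mu_w$ and $\Sigma_w$ be the weighted mean and covariance. The pointwise minimum of two large vectors has total weight at least $(1-4\epsilon)n$. By (1) and $\epsilon\le1/20$,
$$\text{the ellipsoids }\ \mu_w+\sqrt{5\epsilon}\,\Sigma_w^{1/2}B_2\ \text{ for large } w \text{ intersect pairwise.} \tag{6}$$

**Lemma 14.** *For each $g\in\mathcal G$, we can compute in polynomial time a large $w$ and a number $V_g$ such that*
$$\max_{v\in D_g}v^\top\Sigma_wv\le V_g\le50\pi\operatorname{Var}_{M_g}(S)\quad\text{for every candidate }S.$$

Lemma 13 is proved in Appendix A. Lemma 14 is the standard filter, and is proved in Appendix B.

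**Algorithm 1.**

1. For each $g\in\mathcal G$, apply Lemma 14. Record $V_g$ and the weighted mean $\mu_g$.
2. Minimize $r$ over $(y,r)$ with $r\ge0$, subject to $M_g(y-\mu_g)\le r\sqrt{\epsilon V_g}$ for all $g\in\mathcal G$.
3. Output $y$.

**Proof of the upper bound in Theorem 5.** Step 2 is a convex program. Its constraints can be separated by maximizing linear functions over the sets $D_g$.

The $|\mathcal G|$ ellipsoids produced in Step 1 form an overlapping family by (6). Apply Theorem 12 to them, with $s$ and $t$ chosen as in Section 5.2. With the first part of Lemma 13, this shows that the optimal $r$ is $O(\sqrt{m_d})$.

Let $S$ be a candidate. Its indicator vector is large, so (6) and Lemma 14 give $M_g(\mu_g-\mu_S)=O(\sqrt{\epsilon\operatorname{Var}_{M_g}(S)})$. Hence $e=y-\mu_S$ satisfies
$$M_g(e)=O\Big(\sqrt{m_d\,\epsilon\operatorname{Var}_{M_g}(S)}\Big)\qquad\text{for all }g\in\mathcal G .$$
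The second part of Lemma 13 transfers this bound to every $N\in\mathcal Q$. ∎

## Appendix A: Proof of Lemma 13

Order the entries of each vector by decreasing magnitude. For $i\le d$, let $k(i)$ be the least scale with $k(i)^2\ge i$, so that $k(i)^2\le4i$.

Apply Lemma 11 to $g=\hat g$. Put $c_u=A_u/u$ for $u\in J$, and $c_u=0$ otherwise. The dual ball of $N_c$ is
$$D=\sum_{u\in J}c_uU_u,\qquad U_u=\{v:\|v\|_\infty\le1,\ \|v\|_2\le u\}.$$
Every $v\in U_u$ has $g_v(k)\le\min(k,u)$, so $D\subseteq4D_g$.

Conversely, let $v\in D_g$. Assign its $i$th entry to some $u\in J$ with $g(k(i))\le2A_u\min(1,k(i)/u)$. That entry has magnitude at most $g(k(i))/\sqrt i\le4c_u$. If $i$ is the last index assigned to $u$, then the entries assigned to $u$ have $\ell_2$ norm at most $g(k(i))\le2uc_u$. Thus $v\in4D$, which proves the first part.

For the second part, choose $v$ with $N^*(v)=1$ and $\langle v,e\rangle=N(e)$, and let $g=g_v$. Then $M_g(e)\ge N(e)$. If $v'\in D_g$, then for every $i$,
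$$\sum_{j\le i}(v'_j)^2\le g(k(i))^2\le4\sum_{j\le i}v_j^2 .$$
So the squared entries of $v'/2$ are weakly majorized by those of $v$. The entrywise squares of the dual ball of $N$ form a set that is convex, permutation invariant, and downward closed in $\mathbb R^d_{\ge0}$. Such a set is closed under weak majorization. Hence $N^*(v')\le2$, and $M_g\le2N$.

Finally, round each $g(k)$ up to a power of two. The result is a multiple of a member of $\mathcal G$, and $M_g$ grows by a factor of at most $2$. ∎

## Appendix B: Proof of Lemma 14

We follow the filters of Diakonikolas et al. (2017) and Steinhardt et al. (2018). We use the following theorem of Nesterov (1998): for a compact convex set $\mathcal F\subseteq\mathbb R^d_{\ge0}$ and $\Sigma\succeq0$, the value
$$V(\Sigma)=\max\{\langle\Sigma,Y\rangle:Y\succeq0,\ \operatorname{diag}Y\in\mathcal F\}$$
lies between $1$ and $\pi/2$ times $\max\{v^\top\Sigma v:(v_i^2)_i\in\mathcal F\}$. We take $\mathcal F$ to be the set of entrywise squares of $D_g$. It is defined by $L$ top-$k$ constraints, and so is convex.

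Start with $w=(1,\dots,1)$, and repeat the following steps while $w$ is large.

1. Record $w$ and $V=V(\Sigma_w)$. Stop if $V=0$.
2. Let $Y$ attain $V$, and put $\tau_i=(x_i-\mu_w)^\top Y(x_i-\mu_w)$.
3. Multiply each positive $w_i$ by $1-\tau_i/\max_{j:w_j>0}\tau_j$.

Each round sets a weight to zero, so there are at most $n$ rounds. Return the record with the least $V$.

Fix a candidate $S$. It suffices to show that some record has $V\le100V(\Sigma_S)$, so suppose that none does. In every round, $\sum_iw_i\tau_i\ge0.9nV$, while (6) gives
$$\sum_{i\in S}w_i\tau_i\le n\Big(V(\Sigma_S)+\tfrac14\big(\sqrt{V(\Sigma_S)}+\sqrt V\big)^2\Big)\le0.32\,nV .$$
So each round removes less weight from $S$ than from its complement. The total weight removed therefore never exceeds $2\epsilon n$, and the loop never stops. This is a contradiction. ∎

## Appendix C: Proof of Corollary 6

We use a standard truncation (cf. Diakonikolas et al., 2017). For the analysis only, change coordinates on the range of $\Sigma$ so that $\mu=0$ and $\Sigma=I$. The event $E=\{\|x\|_2^2\le d/\epsilon\}$ has probability at least $1-\epsilon$, and $\|\mathbb E\,x1_E\|_2\le\sqrt\epsilon$.

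The Chernoff, matrix Chernoff and Chebyshev inequalities show that, with probability at least $0.9$, at most $2\epsilon n$ of the clean samples fall outside $E$, and
$$\frac1n\sum_{x_i\in E}x_ix_i^\top\preceq2I,\qquad\Big\|\frac1n\sum_{x_i\in E}x_i\Big\|_2\le2\sqrt\epsilon .$$
Let $S$ consist of the uncorrupted samples in $E$. It is a candidate for the parameter $3\epsilon$. In the original coordinates it has $\Sigma_S\preceq O(1)\,\Sigma$ and, by (1), $\mu_S-\mu\in O(\sqrt\epsilon)\,\Sigma^{1/2}B_2$. Neither statement depends on a norm, so Theorems 2 and 5 complete the proof. ∎
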